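\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\half}{\tfrac12}
\renewcommand{\labelenumi}{\alph{enumi})}

\title{On solving convex conic quadratic programs to a given normwise backward error in a number of steps independent of the problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
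Consider a linear or convex quadratic program over closed convex cones, scaled so that its data have norm at most one. We give a deterministic first-order method which, in exact arithmetic, returns an optimal primal-dual pair, a certificate of infeasibility or an improving ray. The output is exact for a convex program with the same cones whose data lie within $\epsilon$ of the given data in norm. The method takes $O(\epsilon^{-1}\log\log\epsilon^{-1})$ steps, each consisting of a few matrix-vector products and one projection onto each cone, and it stores a fixed number of vectors.

The bound involves no dimension, condition number or size of a solution, and neither feasibility nor a constraint qualification is assumed. Every deterministic method needs $\Omega(\epsilon^{-1})$ products in the worst case, so the bound is optimal up to the doubly logarithmic factor. For feasibility problems that factor is removed.

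\smallskip
\noindent{\bf MSC numbers:} 90C25, 90C20, 90C05, 65F10
\end{abstract}

\section{Introduction}

Linear, convex quadratic, second-order cone and semidefinite programs may all be written as
\begin{equation}\label{qp}
\begin{array}{ll}
\text{minimize} & \half x^THx+c^Tx\\[2pt]
\text{subject to} & Ax-b\in\Y^*,\quad x\in\X,
\end{array}
\end{equation}
where $H=H^T\succeq0$, $A\in\R^{m\times n}$, the sets $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ are nonempty closed convex cones, and a star denotes the dual cone. We are interested in the situation where the matrices are available through products with vectors, and the cones through Euclidean projections. By an \emph{answer} to \eqref{qp} we mean one of the following.
\begin{enumerate}
\item An \emph{optimal pair} $(x,y)$, that is,
\[
\X\ni x\perp Hx+c-A^Ty\in\X^*,\qquad \Y\ni y\perp Ax-b\in\Y^*.
\]
\item A \emph{certificate of infeasibility} $y\in\Y$, with $-A^Ty\in\X^*$ and $b^Ty>0$.
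\item An \emph{improving ray} $x\in\X$, with $Ax\in\Y^*$, $Hx=0$ and $c^Tx<0$.
\end{enumerate}
An improving ray shows that the dual constraints $Hx'+c-A^Ty\in\X^*$, $y\in\Y$, have no solution $(x',y)$, and that \eqref{qp} is unbounded if it is feasible.

An \emph{$\epsilon$-answer} is an answer to a program with the same cones and with data $\tilde H\succeq0$, $\tilde A$, $\tilde b$, $\tilde c$ such that
\[
\max\{\norm{\tilde H-H},\norm{\tilde A-A},\norm{\tilde b-b},\norm{\tilde c-c}\}\le\epsilon .
\]
This is the normwise backward error of numerical linear algebra, applied to \eqref{qp}. One and the same $\tilde A$ has to serve in the primal and in the dual conditions, and complementarity has to hold exactly.

We work in exact arithmetic and assume in the whole paper that
\begin{equation}\label{scaling}
\norm H\le1,\qquad\norm A\le1,\qquad\norm b\le1,\qquad\norm c\le1 .
\end{equation}
Given upper bounds on the norms, this is arranged by multiplying the objective, the constraints and the variables by positive numbers. When $H=0$, these three factors scale $A$, $b$ and $c$ independently, so that $\epsilon$ is an error relative to each of the three bounds.

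Our main result is that an $\epsilon$-answer to any such program can be computed with $O(\epsilon^{-1}\log\log\epsilon^{-1})$ products and projections, where the implied constant is absolute.

The starting point is the treatment of symmetric linear equations $Hx+c=0$ by Forsgren and Odland \cite{FO}, which builds on work of Gutknecht \cite{Gut}. They generate triples $(q_k,y_k,\delta_k)$ with $q_k=Hy_k+\delta_kc$ and $y_k^Tq_k=0$, without insisting on the normalization $\delta_k=1$. Once $q_k=0$, the triple gives a solution if $\delta_k\ne0$ and a certificate of incompatibility if $\delta_k=0$. We construct triples of this kind for \eqref{qp}. Their orthogonality turns out to be precisely the condition under which a nonzero $q_k$ can be absorbed in the data of the program, so one need not wait for $q_k$ to vanish.

For linear equations, backward error bounds free of the condition number are recent. Derezi\'nski, Nakatsukasa and Rebrova \cite{DNR} obtained them for positive semidefinite systems. Derezi\'nski, Mahoney, Meyer and Musco \cite{DMMM} obtained the optimal order $\epsilon^{-1}$ for symmetric systems. They also showed that no deterministic method has such a bound for solving general square systems. This does not conflict with our result, since we accept a certificate as output.

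For optimization problems, the bounds for first-order methods that we know of depend on the instance. They contain the distance to a solution \cite{LLM}, a Hoffman or sharpness constant \cite{AHLL}, or the distance to ill-posedness together with geometric constants of the cones \cite{EF}. The rates for detecting infeasibility in \cite{ADLL,PR} also contain quantities that depend on the instance. None of these quantities is bounded under \eqref{scaling}. We are not aware of an earlier bound in terms of $\epsilon$ alone, even for linear programming.

Several ingredients are known, and they are credited where they are used. The two main ones are the anchored extragradient recurrence \cite{YR,LK,COZ} and the homogeneous model of a complementarity problem \cite{YTM,AY,OD}. What is added here is a way to turn small residuals into an exact answer to a nearby program, with a constant loss of accuracy that is uniform over all instances.

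Section~\ref{sec-back} recalls the recurrence and introduces the triples. Section~\ref{sec-prop} contains the convergence result for unnormalized triples, the algorithm with its complexity, and the special case of feasibility problems. Section~\ref{sec-conn} treats the distance to ill-posedness and proves the lower bound. Two lemmas on the choice of a weight are placed in the appendix.

\subsection{Notation}

Vector norms are Euclidean and matrix norms are spectral, except for the Frobenius norm $\norm{\cdot}_F$. A list such as $(x,y)$ stands for a column vector, and $\mathcal R(B)$ is the range of $B$. The dual cone is $\X^*=\{s: s^Tx\ge0\text{ for all }x\in\X\}$, and $\X\ni x\perp s\in\X^*$ means that $x\in\X$, $s\in\X^*$ and $x^Ts=0$. The projection onto $\X$ is $P_\X$. By Moreau's decomposition, every vector $t$ satisfies
\begin{equation}\label{moreau}
\X\ni P_\X t\perp P_\X t-t\in\X^*,\qquad \norm{P_\X t}=\dist(-t,\X^*).
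\end{equation}

\section{Background}\label{sec-back}

Let $S=-S^T$ be a matrix with $\norm S\le2$. Let $\G$ be a set of pairs of vectors $(z,s)$ such that
\begin{equation}\label{mono}
(z-z')^T(s-s')\le0\quad\text{for all }(z,s),(z',s')\in\G,
\end{equation}
and such that for every vector $t$ there is a pair in $\G$ with $z-\half s=t$. Given a vector $a$, called the \emph{anchor}, let $z_0=a$ and $q_0=0$. For $k=0,1,\dots$, let $\lambda_k=k/(k+1)$ and
\begin{subequations}\label{rec}
\begin{align}
&\bar z_k=a+\lambda_k(z_k-a),&& t_k=\bar z_k-\half S\big(\bar z_k-\half\lambda_kq_k\big),\\
&(z_{k+1},s_{k+1})\in\G,&& z_{k+1}-\half s_{k+1}=t_k,\\
&q_{k+1}=Sz_{k+1}-s_{k+1}.
\end{align}
\end{subequations}
This is the fast extragradient method of Lee and Kim \cite{LK} in composite form \cite{COZ}; see also Halpern \cite{Hal} and Yoon and Ryu \cite{YR}. The first inequality below is the usual potential function estimate for such methods. We give its proof because it matters here that no solution is assumed to exist.

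\begin{proposition}\label{prop-rec}
For $k\ge1$, the vectors given by \eqref{rec} satisfy
\begin{align}
k\norm{q_k}^2&\le4(a-z_k)^Tq_k,\label{pot}\\
\tfrac k4\norm{q_k}\le\norm{z_k-a}&\le\max_{1\le j\le k}j\norm{q_j}.\label{move}
\end{align}
\end{proposition}

\begin{proof}
Write $d_k=z_k-a$. Fix $k\ge0$, let $\lambda=\lambda_k$ and put $g=S(\bar z_k-\half\lambda q_k)-s_{k+1}$. Then $z_{k+1}=\bar z_k-\half g$, and hence
\begin{equation}\label{gid}
d_{k+1}-\lambda d_k=-\half g,\qquad q_{k+1}-g=-\half S(g-\lambda q_k).
\end{equation}
The second identity gives $\norm{q_{k+1}-g}\le\norm{g-\lambda q_k}$. Squaring this and using the first identity, we get
\[
\norm{q_{k+1}}^2-\lambda^2\norm{q_k}^2\le-4(d_{k+1}-\lambda d_k)^T(q_{k+1}-\lambda q_k).
\]
The inner product on the right equals
\[
\lambda(z_{k+1}-z_k)^T(q_{k+1}-q_k)+(1-\lambda)\big(d_{k+1}^Tq_{k+1}-\lambda d_k^Tq_k\big).
\]
Its first term vanishes for $k=0$. For $k\ge1$ it is nonnegative, by \eqref{mono} and $S=-S^T$. Dropping this term and multiplying by $(k+1)^2$ shows that $k^2\norm{q_k}^2+4kd_k^Tq_k$ is nonincreasing in $k$. It is zero for $k=0$, which proves \eqref{pot}. The left inequality of \eqref{move} follows by the Cauchy--Schwarz inequality.

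By \eqref{gid}, $(I-\half S)g=q_{k+1}-\half\lambda Sq_k$. Since $g^TSg=0$, it follows that $\norm g\le\norm{(I-\half S)g}\le\norm{q_{k+1}}+\lambda\norm{q_k}$. Thus
\[
\norm{(k+1)d_{k+1}-kd_k}\le\half\big((k+1)\norm{q_{k+1}}+k\norm{q_k}\big),
\]
and summation gives the right inequality of \eqref{move}.
\end{proof}

\subsection{An extended representation of the optimality conditions}\label{sec-ext}

Let $B=H^{1/2}$. This matrix is needed in the analysis only. The data are collected in
\[
M=\begin{pmatrix}-A&b\\ B&0\\ c^T&0\end{pmatrix},\qquad
S=\begin{pmatrix}0&M^T\\-M&0\end{pmatrix}.
\]
By \eqref{scaling}, $\norm M^2\le2+1+1$, so that $\norm S\le2$. A vector $z=(u,v)$ has a primal part $u=(x,\xi)\in\R^n\times\R$ and a dual part $v=(y,w,\zeta)\in\R^m\times\R^n\times\R$, and
\begin{equation}\label{Sz}
Sz=\big(B^Tw+\zeta c-A^Ty,\ \ b^Ty,\ \ Ax-\xi b,\ \ -Bx,\ \ -c^Tx\big).
\end{equation}
The corresponding blocks of other vectors are indicated by subscripts, as in $s_x$ or $q_u$.

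Fix a \emph{weight} $\omega>0$ and let $e=(0,\omega,0,0,1)$. We call $(q,z,\delta)$ a \emph{triple} if $z=(x,\delta\omega,y,w,\delta)$ and the vector $s=Sz-q$ satisfies
\begin{equation}\label{triple}
\X\ni x\perp s_x\in\X^*,\qquad\Y\ni y\perp s_y\in\Y^*,\qquad s_w=-\omega w .
\end{equation}
We write $\kappa=e^Ts$. The triple is \emph{normalized} if $\delta=1$. By \eqref{Sz}, a normalized triple with $q=0$ gives the optimal pair $(x/\omega,y)$. The triple is \emph{unnormalized} if $\delta$ is instead subject to
\begin{equation}\label{unnorm}
\delta\ge0,\qquad\kappa\ge0,\qquad\delta\kappa=\omega\norm w^2 .
\end{equation}
Every triple has $z^Tq=-z^Ts=\omega\norm w^2-\delta\kappa$. Hence,
\begin{equation}\label{orth}
z^Tq=0\quad\text{for every unnormalized triple}.
\end{equation}
Condition \eqref{unnorm} is a form of the homogeneous model of Andersen and Ye \cite{AY}. That the homogenizing variable can be found from a scalar quadratic equation was observed, for a different splitting, by O'Donoghue \cite{OD}.

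\begin{lemma}\label{lem-triples}
The pairs $(z,s)$ of all normalized triples satisfy \eqref{mono}, and so do the pairs of all unnormalized triples. Given a vector $t$, a pair of either kind with $z-\half s=t$ is obtained from
\[
x=P_\X t_x,\qquad y=P_\Y t_y,\qquad w=\frac{2}{2+\omega}t_w,\qquad s=2(z-t).
\]
In the normalized case $\delta=1$, and in the unnormalized case $\delta$ is the largest root of
\[
2(1+\omega^2)\delta^2-2(e^Tt)\delta-\omega\norm w^2=0 .
\]
\end{lemma}

\begin{proof}
For two triples, \eqref{triple} gives
\[
-(z-z')^T(s-s')\ge\omega\norm{w-w'}^2-(\delta-\delta')(\kappa-\kappa').
\]
The right-hand side is nonnegative if $\delta=\delta'=1$. Under \eqref{unnorm} it equals $\delta\kappa'+\delta'\kappa-2\omega w^Tw'$. This is nonnegative too, because
\[
\delta\kappa'+\delta'\kappa\ge2\sqrt{\delta\kappa\delta'\kappa'}=2\omega\norm w\norm{w'}.
\]

The stated formulas give \eqref{triple}, by \eqref{moreau}, and they give $\kappa=2(1+\omega^2)\delta-2e^Tt$. The quadratic equation therefore says that $\delta\kappa=\omega\norm w^2$. Its largest root is at least $\max\{0,e^Tt/(1+\omega^2)\}$, so that $\delta\ge0$ and $\kappa\ge0$.
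\end{proof}

Recurrence \eqref{rec} may thus be run with either kind of triple, and we speak of \emph{normalized steps} and \emph{unnormalized steps}. The two differ only in the choice of the scalar $\delta$.

Suppose that the $w$-block of the anchor is given in the form $B\hat w$. Then every $w$-block in \eqref{rec} has that form, and it suffices to store $\hat w$, since $B^Tw=H\hat w$ and $\norm w^2=\hat w^TH\hat w$. A step then needs at most three products with each of $H$, $A$ and $A^T$, one projection onto each cone, and $O(m+n)$ further operations, including at most one square root.

\section{Properties of the unnormalized framework}\label{sec-prop}

Unnormalized triples have the orthogonality \eqref{orth}, but they include the useless triple $(0,0,0)$. Normalized triples stay away from zero, but they lack the orthogonality. We will use normalized steps to find an anchor from which the unnormalized steps cannot move far.

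Call $p=(x,y,w)\in\X\times\Y\times\mathcal R(B)$ a \emph{candidate} if
\begin{equation}\label{gap}
c^Tx-b^Ty+\norm w^2\le0 .
\end{equation}
The candidates form a convex set that does not depend on $\omega$. For a candidate, define
\begin{align*}
r_P(p)&=\big(\dist(Ax-b,\Y^*)^2+\norm{w-Bx}^2\big)^{1/2},&
z_\omega(p)&=(\omega x,\omega,y,w,1),\\
r_D(p)&=\dist(B^Tw+c-A^Ty,\X^*),&
\rho_\omega(p)&=\big(\omega^2r_P(p)^2+r_D(p)^2\big)^{1/2}.
\end{align*}
The function $\rho_\omega$ is convex and $z_\omega$ is affine. We say that $p$ is \emph{$\sigma$-accurate} at the weight $\omega$ if $\rho_\omega(p)\le\sigma\norm{z_\omega(p)}$. With $z_\omega(p)=(u,v)$, we say that $p$ is \emph{primal-heavy} at $\omega$ if $\norm u>3\norm v$, \emph{dual-heavy} if $\norm v>3\norm u$, and \emph{balanced} otherwise.

\subsection{Convergence in the unnormalized framework}

The next theorem converts an accurate, balanced candidate into an exact answer to a nearby program. The first part of the proof is in the spirit of the theorem of Br{\o}ndsted and Rockafellar \cite{BR}. The rank-two correction in the second part is of the type that Kahan, Parlett and Jiang \cite{KPJ} used for approximate left and right eigenvectors.

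\begin{theorem}\label{thm-conv}
Assume \eqref{scaling} and let $k\ge4$. Let $p$ be a candidate that is balanced and $1/(224k)$-accurate at the weight $\omega$. Let $(q,z,\delta)$, with $z=(x,\delta\omega,y,w,\delta)$ and $s=Sz-q$, be the result of $k$ unnormalized steps with anchor $z_\omega(p)$. Then a $(12/k)$-answer is obtained as follows.
\begin{enumerate}
\item If $\delta>0$, it is the optimal pair $(x/(\delta\omega),\,y/\delta)$.
\item If $\delta=0$ and $s_\zeta\le0$, it is the certificate of infeasibility $y$.
\item If $\delta=0$ and $s_\zeta>0$, it is the improving ray $x$.
\end{enumerate}
In each case $\tilde A-A$ has rank at most two, and $\tilde H=0$ if $H=0$.
\end{theorem}

\begin{proof}
Write $p=(\bar x,\bar y,\bar w)$, $a=z_\omega(p)$ and $\rho=\rho_\omega(p)$. We first show that every unnormalized triple $(q,z,\delta)$ satisfies
\begin{equation}\label{key}
a^Tq\le\rho\norm z .
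\end{equation}
Since $\bar x\in\X$ and $\bar y\in\Y$, \eqref{triple} gives $a^Ts\ge\kappa-\omega w^T\bar w$. By \eqref{Sz},
\begin{align*}
z^TSa={}&x^T(B^T\bar w+c-A^T\bar y)+\omega y^T(A\bar x-b)+\omega w^T(\bar w-B\bar x)\\
&-\omega w^T\bar w+\delta\omega(b^T\bar y-c^T\bar x).
\end{align*}
As $x\in\X$ and $y\in\Y$, the first three terms have a sum of at least
\[
-r_D(p)\norm x-\omega r_P(p)\norm{(y,w)}\ge-\rho\norm z .
\]
The last term is at least $\delta\omega\norm{\bar w}^2$, by \eqref{gap}. Hence,
\[
a^Tq=-z^TSa-a^Ts\le\rho\norm z+2\omega w^T\bar w-\kappa-\delta\omega\norm{\bar w}^2 .
\]
By \eqref{unnorm}, $\kappa+\delta\omega\norm{\bar w}^2\ge2\sqrt{\delta\kappa\omega}\,\norm{\bar w}=2\omega\norm w\norm{\bar w}$, and \eqref{key} follows.

Let $D=\max_{1\le j\le k}\norm{z_j-a}$. For $1\le j\le k$, a combination of \eqref{pot}, \eqref{orth} and \eqref{key} gives $j^2\norm{q_j}^2\le4k\rho(\norm a+D)$. By \eqref{move} and the accuracy of $p$,
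\[
D^2\le\tfrac1{56}\norm a\,(\norm a+D),\qquad\text{so that}\qquad D\le\tfrac17\norm a .
\]
From now on, $(q,z,\delta)$ is the final triple and $z=(u,v)$. Since $p$ is balanced, both parts of $a$ have norm at least $\norm a/\sqrt{10}>\frac27\norm a$. Together with \eqref{move}, this yields
\begin{equation}\label{sizes}
\norm u>\tfrac17\norm a,\qquad\norm v>\tfrac17\norm a,\qquad\norm q\le\tfrac4k\cdot\tfrac17\norm a .
\end{equation}

Next we absorb $q$ in the data. Let $\eta=4/k\le1$ and
\[
\Delta=\frac{q_vu^T}{\norm u^2}-\frac{vq_u^T}{\norm v^2}\Big(I-\frac{uu^T}{\norm u^2}\Big).
\]
Then $\Delta u=q_v$. By \eqref{orth}, $v^Tq_v=-u^Tq_u$, and therefore also $\Delta^Tv=-q_u$. The two terms of $\Delta$ are orthogonal in the Frobenius inner product, so \eqref{sizes} gives
\[
\norm\Delta_F^2\le\norm{q_v}^2/\norm u^2+\norm{q_u}^2/\norm v^2\le\eta^2 .
\]
Write
\[
\tilde M=M+\Delta=\begin{pmatrix}-\tilde A&\hat b\\ \tilde B&f\\ \hat c^T&\phi\end{pmatrix},\qquad\tilde H=\tilde B^T\tilde B\succeq0 .
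\]
Each block of $\tilde M$ is within $\eta$ of the corresponding block of $M$. Hence $\norm{\tilde H-H}\le2\eta+\eta^2\le3\eta$. The matrix $\tilde A-A$ has rank at most two. If $H=0$, then $w=q_w=0$, so that $\tilde B=0$.

Since $q_u=M^Tv-s_u$ and $q_v=-Mu-s_v$, we have $s_u=\tilde M^Tv$ and $s_v=-\tilde Mu$. In blocks,
\begin{gather}
s_x=\tilde B^Tw+\delta\hat c-\tilde A^Ty,\qquad s_y=\tilde Ax-\delta\omega\hat b,\qquad\omega w=\tilde Bx+\delta\omega f,\label{blocks}\\
s_\xi=\hat b^Ty+f^Tw+\delta\phi,\qquad s_\zeta=-\hat c^Tx-\delta\omega\phi .\label{scalars}
\end{gather}

For (a), let $x^*=x/(\delta\omega)$, $y^*=y/\delta$, $\tilde b=\hat b$ and $\tilde c=\hat c+\tilde B^Tf$. Then $\norm{\tilde c-c}\le\eta+(1+\eta)\eta\le3\eta$. Elimination of $w$ from \eqref{blocks} gives
\[
s_x/\delta=\tilde Hx^*+\tilde c-\tilde A^Ty^*,\qquad s_y/(\delta\omega)=\tilde Ax^*-\tilde b .
\]
By \eqref{triple}, $(x^*,y^*)$ is an optimal pair for the perturbed data.

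For (b) and (c), we have $\delta=0$, so \eqref{unnorm} gives $w=0$ and \eqref{sizes} gives $y\ne0$. From \eqref{blocks} and \eqref{scalars},
\[
-\tilde A^Ty\in\X^*,\quad\tilde Ax\in\Y^*,\quad\tilde Hx=0,\quad\hat c^Tx=-s_\zeta,\quad\omega\hat b^Ty=\kappa-s_\zeta .
\]
Let $\tilde c=\hat c$. If $s_\zeta\le0$, then $\hat b^Ty\ge0$, and $y$ is a certificate of infeasibility for $\tilde b=\hat b+\eta y/\norm y$. If $s_\zeta>0$, then $x$ is an improving ray, and we take $\tilde b=\hat b$. In all cases the data have changed by at most $3\eta=12/k$.
\end{proof}

No tolerance on $\delta$ appears in the theorem. Conclusion (a) holds for every positive $\delta$, however small.

\subsection{An algorithm based on the triples}

It remains to find a balanced candidate. Accuracy alone is easy to obtain, at any weight.

\begin{lemma}\label{lem-norm}
Let $(q,z,1)$ be the result of $K\ge1$ normalized steps with weight $\omega$ and anchor $e$. Define $p=(x,y,w)$ by $z=z_\omega(p)$. Then
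\[
\rho_\omega(p)\le\norm q\le\tfrac4K\norm{z-e},\qquad
\omega\big(c^Tx-b^Ty+\norm w^2\big)\le-\tfrac K4\norm q^2 .
\]
In particular, $p$ is a candidate that is $(4/K)$-accurate at $\omega$.
\end{lemma}

\begin{proof}
By \eqref{Sz} and \eqref{triple},
\[
q_x=B^Tw+c-A^Ty-s_x,\qquad q_y=\omega(Ax-b)-s_y,\qquad q_w=\omega(w-Bx),
\]
so that $\rho_\omega(p)\le\norm q$. Since $x^Ts_x=y^Ts_y=0$,
\[
(z-e)^Tq=\omega x^Tq_x+y^Tq_y+w^Tq_w=\omega\big(c^Tx-b^Ty+\norm w^2\big).
\]
The claims now follow from Proposition~\ref{prop-rec} and $\norm{z-e}\le\norm z$.
\end{proof}

Balance is obtained by bisection on $\log\omega$. A very large weight gives either a candidate that is not dual-heavy or a certificate, and a corresponding statement holds for a very small weight (Lemma~\ref{lem-ends}). If two neighbouring weights give candidates that are heavy on opposite sides, a convex combination of them is balanced (Lemma~\ref{lem-comb}). The candidates need not depend continuously or monotonically on $\omega$.

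The number $\omega$ corresponds to the primal weight that is adjusted heuristically in PDLP \cite{PDLP}. Bisection on the logarithm of a step size was used by Carmon and Hinder \cite{CH} for another purpose.

\begin{algorithm}[htb]
\caption{An $\epsilon$-answer to \eqref{qp}}\label{alg}
\begin{algorithmic}[1]
\Statex Input: $H$, $A$, $b$, $c$ satisfying \eqref{scaling}; $P_\X$, $P_\Y$; $\epsilon\in(0,1]$.
\Statex Here $p_i$ is the candidate given by $K$ normalized steps with weight $2^i$ and anchor $e$. As soon as a computed $p_i$ is balanced at $2^i$, set $p\gets p_i$, $\omega\gets2^i$ and go to line~\ref{last}.
\State $k\gets\lceil12/\epsilon\rceil$;\quad $K\gets4480k$;\quad $J\gets\lceil\log_2(8/\epsilon)\rceil$;
\State compute $p_J$; if it is dual-heavy, return its $y$ as a certificate of infeasibility;\label{top}
\State compute $p_{-J}$; if it is primal-heavy, return its $x$ as an improving ray;\label{bottom}
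\State $i^-\gets-J$;\quad $i^+\gets J$;
\While{$i^+-i^->1$}
\State $i\gets\lfloor(i^-+i^+)/2\rfloor$; compute $p_i$;
\State if $p_i$ is primal-heavy, $i^+\gets i$; if $p_i$ is dual-heavy, $i^-\gets i$;
\EndWhile
\State $\omega\gets2^{i^-+1/2}$;\quad $p\gets$ the combination of $p_{i^+}$ and $p_{i^-}$ in Lemma~\ref{lem-comb};
\State take $k$ unnormalized steps with weight $\omega$ and anchor $z_\omega(p)$;\label{last}
\State return the answer given by Theorem~\ref{thm-conv};
\end{algorithmic}
\end{algorithm}

We can now state the main result.

\begin{theorem}\label{thm-main}
Let $\X$ and $\Y$ be nonempty closed convex cones, let $H\succeq0$, $A$, $b$, $c$ satisfy \eqref{scaling}, and let $0<\epsilon\le1$. In exact arithmetic, Algorithm~\ref{alg} returns an $\epsilon$-answer to \eqref{qp} after at most
\[
4480\,\lceil12/\epsilon\rceil\,\big(4+\lceil\log_2\lceil\log_2(8/\epsilon)\rceil\rceil\big)
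\]
steps of \eqref{rec}. Apart from what the products and projections need, it stores $O(m+n)$ numbers. The matrix $\tilde A-A$ has rank at most two, and $\tilde H=0$ if $H=0$.
\end{theorem}

\begin{proof}
Let $\sigma=4/K=1/(1120k)$. By Lemma~\ref{lem-norm}, each $p_i$ is $\sigma$-accurate at $2^i$. Since $\sigma\le\epsilon/16$ and $2^J\ge8/\epsilon$, Lemma~\ref{lem-ends} shows that a vector returned in line~\ref{top} or line~\ref{bottom} is an $\epsilon$-answer with the stated properties.

Suppose that neither line returns. If some computed $p_i$ is balanced, it is passed to line~\ref{last}. Otherwise, $p_{i^+}$ is primal-heavy and $p_{i^-}$ is dual-heavy throughout the loop, which ends with $i^+=i^-+1$. Lemma~\ref{lem-comb} then gives a balanced candidate that is $5\sigma$-accurate. As $5\sigma=1/(224k)$, Theorem~\ref{thm-conv} applies in both cases, and $12/k\le\epsilon$.

The loop is executed at most $\lceil\log_2(2J)\rceil$ times, so the number of steps is at most $(3+\lceil\log_2J\rceil)K+k$. At any time, two candidates and the vectors of one step are kept.
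\end{proof}

The following example shows why an accurate candidate cannot simply be returned as it is.

\begin{example}
Let $m=n=1$, $\X=\Y=\R$, $H=0$, $b=c=1$ and $A=\tau$, where $0<\tau<1$. The optimal pair is $x=y=1/\tau$. The points
\[
p=(0,\,1/\tau,\,0)\qquad\text{and}\qquad p'=(1/\tau,\,2/\tau,\,0)
\]
are candidates with $\rho_1=1$, so both are $\tau$-accurate at $\omega=1$. For small $\tau$, the first one is dual-heavy. Its $x$ is feasible only if $\tilde b=0$, so its backward error as an optimal pair is at least one.

The second one is balanced. Its $x$ is feasible, and its $y$ is dual feasible for the nearby matrix $2\tau$. However, an optimal pair of a linear program satisfies $\tilde cx=\tilde by$, which here means $\tilde c=2\tilde b$. This forces a change of at least $1/3$ in $b$ or $c$, however small $\tau$ is. The bisection removes the first defect, and the unnormalized steps remove the second.
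\end{example}

\subsection{On the case when normalized triples suffice}

For a feasibility problem, only one of $x$ and $y$ is returned, so neither balance nor orthogonality is needed. This gives a form of Farkas' lemma with a rate, in which $b$ is not perturbed.

\begin{proposition}\label{prop-feas}
Assume \eqref{scaling}, and let $H=0$ and $c=0$. Let $(x,y,0)$ be the candidate given by $K\ge1$ normalized steps with $\omega=1$ and anchor $e$. Then there is a matrix $\tilde A$, with $\norm{\tilde A-A}\le6/K$ and $\tilde A-A$ of rank at most one, for which the following holds.
\begin{enumerate}
\item If $q_K=0$ or $\norm x\ge\norm y$, then $\tilde Ax-b\in\Y^*$.
\item Otherwise, $-\tilde A^Ty\in\X^*$ and $b^Ty>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-norm}, $b^Ty\ge\frac K4\norm{q_K}^2$. By the same lemma, both $\dist(Ax-b,\Y^*)$ and $\dist(-A^Ty,\X^*)$ are at most
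\[
\norm{q_K}\le\tfrac{4\sqrt2}K\max\{\norm x,\norm y\}.
\]
If $q_K=0$, take $\tilde A=A$. Otherwise $b^Ty>0$, so that $y\ne0$. Take
\[
\tilde A=A+\frac{P_\Y(b-Ax)\,x^T}{\norm x^2}\quad\text{in (a)},\qquad
\tilde A=A-\frac{y\,P_\X(A^Ty)^T}{\norm y^2}\quad\text{in (b)}.
\]
The claims follow from \eqref{moreau}.
\end{proof}

With $\X=\R^n$ and $\Y=\R^m$, the proposition concerns linear equations. It then contains an approximate version of the alternative in \cite{FO}, with the symmetric, possibly indefinite matrix in the role of $A$. For that special case, the order $\epsilon^{-1}$ is known from \cite{DMMM}.

\section{Connection to the complexity of conic problems}\label{sec-conn}

\subsection{The distance to ill-posedness}

An $\epsilon$-answer refers to a nearby program. It carries information about the given one when $\epsilon$ is below the distance to ill-posedness in the sense of Renegar \cite{Ren}. Call \eqref{qp} \emph{$\epsilon$-stable} if neither primal feasibility nor dual feasibility can be gained or lost by changing the data by at most $\epsilon$. Only changes with $\tilde H\succeq0$ are considered here, and only those with $\tilde H=0$ if $H=0$.

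\begin{corollary}
Assume \eqref{scaling} and let $0<\epsilon\le1$.
\begin{enumerate}
\item Let \eqref{qp} be $\epsilon$-stable. If Algorithm~\ref{alg} returns an optimal pair, then \eqref{qp} is primal and dual feasible. If it returns a certificate of infeasibility, then \eqref{qp} is infeasible. If it returns an improving ray, then \eqref{qp} is dual infeasible.
\item Suppose that the solvability of $Ax-b\in\Y^*$, $x\in\X$, is unaffected by changes in $A$ of norm at most $\epsilon$. Then solvability is decided by $\lceil6/\epsilon\rceil$ normalized steps.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm-main} and Proposition~\ref{prop-feas}, each conclusion is true for some data within distance $\epsilon$. By assumption, it is then true for the given data.
\end{proof}

The cones need not be pointed or have interior, and no constant describing their shape enters. Methods such as that of \cite{EF} depend on such constants, but they also deliver more, namely a feasible point or a certificate for the unperturbed data.

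\subsection{A lower bound on the number of products}

The factor $\epsilon^{-1}$ cannot be avoided, even though certificates are accepted as output. The proof is the classical resisting oracle argument of Nemirovsky \cite{Nem}, adapted to $\epsilon$-answers. A related bound for symmetric equations is given in \cite{DMMM}.

\begin{proposition}\label{prop-lower}
Let $N=2k+2$, $\X=\Y=\R^N$, $H=0$ and $c=0$, and let $b$ be a unit vector. Suppose that a deterministic method accesses $A$ only through at most $k$ products with $A$ or $A^T$, and that it returns an $\epsilon$-answer whenever $\norm A\le1$. Then $\epsilon\ge1/(10(k+1))$.
\end{proposition}

\begin{proof}
Let $Z$ be the lower shift matrix of order $N$, and let $A_0=\half(I-Z)$. Then $\norm{A_0}\le1$, and $A_0^{-1}=2(I+Z+\dots+Z^{N-1})$ has norm at most $2N$. We take $A=UA_0V^T$, where the columns $u_i$ and $v_i$ of the orthogonal matrices $U$ and $V$ are chosen during the run, starting with $u_1=b$. With $u_{N+1}=v_0=0$,
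\[
Av_i=\half(u_i-u_{i+1}),\qquad A^Tu_i=\half(v_i-v_{i-1}).
\]
Suppose that $u_1,\dots,u_{2j+1}$ and $v_1,\dots,v_{2j}$ have been fixed after $j<k$ products. Choose two more columns of each matrix so that the next argument lies in the span of $v_1,\dots,v_{2j+1}$, if it is to be multiplied by $A$, or in the span of $u_1,\dots,u_{2j+2}$, if it is to be multiplied by $A^T$. The product is then determined by the columns fixed so far. When the method stops, at least two columns of $V$ are free. If it returns a pair $(x,y)$, we may therefore complete $V$ so that $v_N^Tx=0$. All other remaining columns are chosen arbitrarily.

A certificate of infeasibility or an improving ray requires $\tilde A$ to be singular, and hence $\epsilon\ge1/(2N)$. For a pair $(x,y)$, let $\hat x=V^Tx$ and $r=A_0\hat x-e_1$, where $e_1$ is the first unit vector. The entries of $r$ sum to $\half\hat x_N-1=-1$, so that $1\le\sqrt N\norm r$. Since $\hat x=A_0^{-1}(r+e_1)$ and $\norm{A_0^{-1}e_1}=2\sqrt N$,
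\[
\norm x+1\le2N\norm r+2\sqrt N+1\le5N\norm r .
\]
On the other hand, $\tilde Ax=\tilde b$ implies $\norm r=\norm{Ax-b}\le\epsilon(\norm x+1)$. Thus $\epsilon\ge1/(5N)$ in all cases.
\end{proof}

\section{Summary and conclusion}

The alternative between a solution and a certificate, which the triples of \cite{FO} decide at termination for symmetric equations, has a quantitative counterpart for convex quadratic programs over arbitrary closed convex cones. For data of norm at most one, an exact answer to a program within distance $\epsilon$ is found in $O(\epsilon^{-1}\log\log\epsilon^{-1})$ steps. This includes programs that are degenerate or weakly infeasible, or that have a duality gap.

A factor $\log\log\epsilon^{-1}$ remains between Theorem~\ref{thm-main} and Proposition~\ref{prop-lower}. It comes from the search for the weight, and we do not know whether it is necessary. For feasibility problems the upper and lower bounds agree up to a constant. The constant in Theorem~\ref{thm-main} is large, and Algorithm~\ref{alg} has been arranged for a short proof, not for practical use.

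The backward error is normwise. The perturbation of $A$ has low rank but is in general dense, and a feasible program that is close to an infeasible one may be reported as infeasible. Rounding errors, perturbations that preserve sparsity, and indefinite $H$ in \eqref{qp} have not been treated.

\appendix
\section{Appendix}

\subsection{A result on extreme weights}

A candidate that is heavy on the unexpected side at an extreme weight already contains an answer.

\begin{lemma}\label{lem-ends}
Assume \eqref{scaling}, let $0<\epsilon\le1$, and let the candidate $p=(x,y,w)$ be $(\epsilon/16)$-accurate at $\omega$.
\begin{enumerate}
\item If $\omega\ge8/\epsilon$ and $p$ is dual-heavy, then $y$ is a certificate of infeasibility for data within distance $\epsilon$.
\item If $\omega\le\epsilon/8$ and $p$ is primal-heavy, then $x$ is an improving ray for data within distance $\epsilon$.
\end{enumerate}
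In both cases $\tilde A-A$ has rank at most one, $\tilde H\succeq0$, and $\tilde H=0$ if $H=0$.
\end{lemma}

\begin{proof}
Write $z_\omega(p)=(u,v)$.

For (a), let $\nu=\norm v$. Then $\norm{z_\omega(p)}\le2\nu$, so that $r_D(p)\le\epsilon\nu/8$ and $r_P(p)\le\epsilon\nu/(8\omega)\le\epsilon\nu/64$. Both $\norm x$ and $1$ are at most $\norm u/\omega\le\epsilon\nu/24$. Hence,
\[
\norm w+1\le\norm x+r_P(p)+1\le\epsilon\nu/8,
\]
and it follows that $\norm y\ge\nu/2$. Therefore,
\[
\dist(-A^Ty,\X^*)\le r_D(p)+\norm w+1\le\epsilon\norm y/2 .
\]
By \eqref{gap}, $b^Ty\ge-\norm x\ge-\epsilon\norm y/12$. In view of \eqref{moreau}, $y$ is a certificate of infeasibility for
\[
\tilde A=A-\frac{y\,P_\X(A^Ty)^T}{\norm y^2},\qquad\tilde b=b+\epsilon\frac y{\norm y},\qquad\tilde H=H,\qquad\tilde c=c .
\]

For (b), let $\nu=\norm u/\omega=\norm{(x,1)}$. Then $\norm{z_\omega(p)}\le2\omega\nu$, so that $r_P(p)\le\epsilon\nu/8$. Each of $\norm y$, $\norm w$ and $1$ is at most $\norm v\le\epsilon\nu/24$, and it follows that $\norm x\ge\nu/2$. Therefore,
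\[
\dist(Ax,\Y^*)\le r_P(p)+1\le\epsilon\norm x/3,\qquad
\norm{Bx}\le r_P(p)+\norm w\le\epsilon\norm x/3 .
\]
By \eqref{gap}, $c^Tx\le\norm y\le\epsilon\norm x/12$. With $\Pi=I-xx^T/\norm x^2$, the vector $x$ is an improving ray for
\[
\tilde A=A+\frac{P_\Y(-Ax)\,x^T}{\norm x^2},\qquad\tilde b=b,\qquad\tilde H=\Pi H\Pi,\qquad\tilde c=c-\epsilon\frac x{\norm x}.
\]
Finally, $H-\tilde H=(I-\Pi)H+\Pi H(I-\Pi)$ has norm at most $2\norm{Hx}/\norm x\le2\norm{Bx}/\norm x\le\epsilon$.
\end{proof}

\subsection{Combining candidates at neighbouring weights}

\begin{lemma}\label{lem-comb}
Let the candidate $p^+$ be primal-heavy and $\sigma$-accurate at $\sqrt2\,\omega$, and let the candidate $p^-$ be dual-heavy and $\sigma$-accurate at $\omega/\sqrt2$. Write $z_\omega(p^\pm)=(u^\pm,v^\pm)$ and let
\[
p=\mu p^++(1-\mu)p^-,\qquad\mu=\frac{\norm{v^-}}{\norm{u^+}+\norm{v^-}} .
\]
Then $p$ is a candidate that is balanced and $5\sigma$-accurate at $\omega$.
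\end{lemma}

\begin{proof}
The point $p$ is a candidate by convexity. When the weight is multiplied by $\sqrt2$, each of $\rho_\omega$ and $\norm{z_\omega}$ is multiplied by a factor in $[1,\sqrt2]$. Hence $p^+$ and $p^-$ are $\sqrt2\sigma$-accurate at $\omega$. Since $3/\sqrt2>2$, we also have $\norm{v^+}<\half\norm{u^+}$ and $\norm{u^-}<\half\norm{v^-}$.

Let $C=\mu\norm{u^+}=(1-\mu)\norm{v^-}$. By the triangle inequality, both parts of $z_\omega(p)$ have norm between $C/2$ and $3C/2$. Thus $p$ is balanced and $\norm{z_\omega(p)}\ge C/\sqrt2$. By the convexity of $\rho_\omega$,
\[
\rho_\omega(p)\le\sqrt2\sigma\big(\mu\norm{z_\omega(p^+)}+(1-\mu)\norm{z_\omega(p^-)}\big)\le\sqrt{10}\,\sigma C\le\sqrt{20}\,\sigma\norm{z_\omega(p)},
\]
and $\sqrt{20}<5$.
\end{proof}

\end{document}
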